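\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{rmk}[theorem]{Remark}

\DeclareMathOperator{\re}{Re}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Aft}{A_{\mathrm{ft}}}
\newcommand{\rft}{r_{\mathrm{ft}}}

\title{Undamped modes of wind turbine tower models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We count the vibration modes of a wind turbine tower that escape a damper in the nacelle. The tower is a clamped Euler--Bernoulli beam whose mass density and reciprocal stiffness are arbitrary positive integrable functions, and the nacelle is a rigid body. For force feedback and for a tuned mass damper we prove that the largest number of undamped modes, taken over all towers, is $0$, $1$ or $2$, and we determine which value occurs for each nacelle and damper position. When the damper and the nacelle's centre of mass are at the tower top, this number is $1$, the exceptional moments of inertia form a strictly decreasing sequence, and there is a sharp stability condition that does not involve the stiffness. Unless the damper is at the nacelle's centre of percussion, the damped part of the motion has the same polynomial decay rates as under combined force and torque feedback. Finally, a real passive device of order $n$ that is not lossless leaves at most $2n+3$ modes undamped. The proofs rest on a Descartes rule of signs for the beam equation.
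\end{abstract}

\maketitle

\section{Introduction}

A monopile wind turbine consists of a heavy nacelle on a slender tower, and the devices that reduce its vibrations are usually housed in the nacelle. A damper can only act on a vibration that moves its point of attachment. If the nacelle rocks about this point in some natural mode of the structure, then that mode never decays. In this paper we ask how many modes can escape in this way at the same time, and how the answer depends on the tower.

We describe the structure by the SCOLE model \cite{LM,ZW11,FP}
\begin{subequations}\label{model}
\begin{align}
&\rho(x)w_{tt}(x,t)=-(EI(x)w_{xx}(x,t))_{xx},\qquad 0<x<L,\ t\ge0,\\
&w(0,t)=w_x(0,t)=0,\\
&M\begin{pmatrix}w_{tt}(L,t)\\ w_{xtt}(L,t)\end{pmatrix}
+\begin{pmatrix}-(EIw_{xx})_x(L,t)\\ (EIw_{xx})(L,t)\end{pmatrix}=u(t),
\qquad M=\begin{pmatrix}m&mc\\ mc&J+mc^2\end{pmatrix}.
\end{align}
\end{subequations}
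Here $w$ is the transverse displacement, and $u=(u_1,u_2)^T$ consists of a force and a torque acting on the nacelle. By a \emph{tower} we mean a height $L>0$ together with measurable functions $\rho,EI:(0,L)\to(0,\infty)$ such that $\rho$ and $1/EI$ are integrable. A \emph{nacelle} is specified by its mass $m>0$, its central moment of inertia $J>0$, and the height $c\in\R$ of its centre of mass above the tower top. The usual SCOLE model has $c=0$. As in that model, gravity is neglected.

The point of the nacelle at height $h\in\R$ above the tower top has velocity $e_h^T\xi$, where $e_h=(1,h)^T$ and $\xi=(w_t(L,t),w_{xt}(L,t))^T$. We consider two dampers attached at this point. The first is the force feedback
\begin{equation}\label{force}
u=-a(e_h^T\xi)e_h,\qquad a>0.
\end{equation}
The second is the tuned mass damper (TMD)
\begin{equation}\label{tmd}
u=\phi e_h,\qquad \dot p_1=p_2-e_h^T\xi,\qquad m_1\dot p_2=-\phi,\qquad \phi=k_1p_1+d_1(p_2-e_h^T\xi),
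\end{equation}
where $m_1,k_1,d_1>0$, $p_1$ is the elongation of the spring, and $p_2$ is the velocity of the added mass.

For $L=1$ and $c=0$, Fkirine and Paunonen \cite{FP} proved that several damping mechanisms make the energy of classical solutions decay like $o(t^{-1})$. Their theorems on \eqref{force} and \eqref{tmd} concern $h=0$ and constant $\rho$ and $EI$. They also require a non-resonance condition from \cite{Che}, which, with a correction due to Zhou \cite{Zhou}, reads
\begin{equation}\label{uniform}
\frac J\rho\ne\frac{\sinh(k\pi)}{(k\pi)^3(\cosh(k\pi)-(-1)^k)},\qquad k=1,2,\dots.
\end{equation}
Zhou showed that the right-hand side is strictly decreasing in $k$, so at most one mode is undamped in this setting. These results use explicit solutions. For a non-uniform tower each undamped mode imposes one scalar condition on two free functions, and one might expect that any finite number of undamped modes can be arranged.

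Our first main result, Theorem~\ref{thm:count}, shows that this is false. For $c\neq0$ let
\[
h_*=c+\frac{J}{mc}
\]
be the height of the nacelle's \emph{centre of percussion} with respect to the tower top. For both dampers the largest number of undamped modes, taken over all towers, is exactly
\begin{equation}\label{Nmax}
N_{\max}=\begin{cases}
0&\text{if $c>0$ and $h\ge h_*$},\\
2&\text{if $c<0$ and $h<h_*$},\\
1&\text{otherwise}.
\end{cases}
\end{equation}
In particular, if $c>0$, then a damper at or above the centre of percussion strongly stabilises every tower.

The second main result, Theorem~\ref{thm:J}, extends \eqref{uniform} to all towers. For $c=h=0$, strong stability fails precisely when $J$ belongs to a sequence $J_1>J_2>\cdots$ tending to zero. Moreover, for given $L$ and $\rho$, it holds for every stiffness profile if and only if
\begin{equation}\label{threshold}
J\ge\int_0^Lx(L-x)\rho(x)\,dx .
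\end{equation}

The third main result concerns the motion that is damped. Theorem~\ref{thm:rate} shows that if $c=0$ or $h\ne h_*$, then on every tower a single damper gives the same high-frequency resolvent growth as combined force and torque feedback. This removes the assumption of constant coefficients from \cite[Thms.~3.4 and~3.5]{FP}. Finally, Theorem~\ref{thm:general} treats an arbitrary real passive device of order $n$ that is not lossless. Such a device leaves at most $2n+3$ modes undamped, and whether the remaining motion decays polynomially does not depend on the device.

Observability and strong stabilisation of non-uniform SCOLE models with smooth coefficients were studied in \cite{GI,ZW11,ZW17}. We are not aware of an earlier bound on the number of undamped modes that is independent of the tower. Our method belongs to the theory of total positivity \cite{GK}. The closest result there is due to Gladwell \cite{Gla}, who showed that the end data of the modes of a cantilever with a free end form a totally positive matrix. This includes the monotonicity of the ratio of end slope to end displacement, of which Corollary~\ref{cor:pivot} is an analogue for a beam with a tip body. We also use three classical ideas: the positivity of solutions of fourth-order initial value problems \cite{LN}, the variation diminishing property of bidiagonal differential systems \cite{Sch}, and Descartes' rule for power series \cite[Part~V]{PS}.

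The paper is organised as follows. Section~\ref{sec:background} contains the abstract framework and the rule of signs. Section~\ref{sec:foreaft} treats the dampers \eqref{force} and \eqref{tmd}, and Section~\ref{sec:general} treats general devices.

\textbf{Notation.} We write $R(\zeta,A)=(\zeta-A)^{-1}$ and $\re T=(T+T^*)/2$. The relation $f\lesssim g$ means that $f\le Cg$ for a constant $C$ that may depend on the tower, the nacelle and the device, but not on the frequency or the state. We write $f\asymp g$ if $f\lesssim g\lesssim f$. Sign changes of a real sequence are counted after its zero terms are deleted.

\section{Background results and a rule of signs for beams}\label{sec:background}

In this section we formulate \eqref{model} as an abstract system and prove the rule of signs. We then derive two estimates that connect it with the damped models.

Let $V$ be the space of $f\in W^{2,1}(0,L)$ with $f(0)=f'(0)=0$ and $\|f\|_V^2=\int_0^LEI|f''|^2\,dx<\infty$, and put $\gamma f=(f(L),f'(L))^T$. Let $H=L^2(\rho\,dx)\times\C^2$ with $\|(g,\xi)\|_H^2=\int_0^L\rho|g|^2dx+\langle M\xi,\xi\rangle$. We identify $f\in V$ with $(f,\gamma f)\in H$. This embedding is compact, because $V$ embeds compactly in $C^1[0,L]$ by the Cauchy--Schwarz inequality and the Arzel\`a--Ascoli theorem. Taylor's formula gives $\langle(g,\xi),f\rangle_H=\int_0^L\mathcal M\overline{f''}\,dx$, where
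\begin{equation}\label{moment}
\mathcal M(x)=\int_x^L(t-x)\rho(t)g(t)\,dt+(L-x)(M\xi)_1+(M\xi)_2 .
\end{equation}
The choice $f''=\mathcal M/EI$ shows that $V$ is dense in $H$. Hence the inner product of $V$ defines a positive self-adjoint operator $S$ on $H$ with compact inverse, and $Sf=(g,\xi)$ if and only if $EIf''=\mathcal M$. The eigenfunctions of $S$ are called \emph{modes}. They are the nonzero solutions of
\begin{gather}
(EI\varphi'')''=\lambda\rho\varphi,\qquad \varphi(0)=\varphi'(0)=0,\label{ode}\\
\bigl(-(EI\varphi'')'(L),\,(EI\varphi'')(L)\bigr)^T=\lambda M\gamma\varphi.\label{bc}
\end{gather}
Every mode satisfies $\gamma\varphi\ne0$, since otherwise all its Cauchy data at $L$ would vanish.

On $X_1=V\times H$ define $A_1(w,v)=(v,-Sw)$ with $D(A_1)=D(S)\times V$, and let $C_1(w,(g,\xi))=\xi$. Then $A_1$ is skew-adjoint with compact inverse, $C_1$ is bounded, and \eqref{model} becomes $\dot z=A_1z+C_1^*u$.

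\begin{defn}
A \emph{device of order $n\ge0$} is a system
\[
\dot p=A_2p+B_2\xi,\qquad u=-C_2p-D_2\xi
\]
with real matrices, whose state space $\C^n$ has an inner product given by a real positive definite matrix, and which satisfies
\begin{equation}\label{passive}
\re\langle C_2p+D_2\xi,\xi\rangle-\re\langle A_2p+B_2\xi,p\rangle\ge0,\qquad p\in\C^n,\ \xi\in\C^2.
\end{equation}
The device is \emph{lossy} if $\mathbb H(\zeta)=C_2R(\zeta,A_2)B_2+D_2$ satisfies $\re\mathbb H(is)\ne0$ for some $s\in\R$ with $is\notin\sigma(A_2)$. Otherwise it is \emph{lossless}.
\end{defn}

The left-hand side of \eqref{passive} equals $|G(p,\xi)|^2$ for some real matrix $G$. The coupled system on $X=X_1\times\C^n$ is $\dot{\mathbf z}=A\mathbf z$, where $\mathbf z=(z,p)$ and
\[
A=\begin{pmatrix}A_1-C_1^*D_2C_1&-C_1^*C_2\\ B_2C_1&A_2\end{pmatrix},\qquad D(A)=D(A_1)\times\C^n.
\]
Its energy is $\frac12\|\mathbf z\|^2$, and with $\xi=C_1z$ we have
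\begin{equation}\label{diss}
\re\langle A\mathbf z,\mathbf z\rangle=-|G(p,\xi)|^2 .
\end{equation}
Since $A$ is a bounded perturbation of $A_1\oplus0$, it has compact resolvent and generates a contraction semigroup. The \emph{number of undamped modes} is
\[
N=\sum_{s>0}\dim\ker(is-A).
\]
The eigenspaces for $s<0$ are obtained by complex conjugation. Let $X_u$ be the closed span of the spaces $\ker(is-A)$, $s\in\R$, and let $X_s=X_u^\perp$. The contraction property gives $\ker(is-A)=\ker(is+A^*)$. Hence $X_u$ and $X_s$ are invariant, and the part of $A$ in $X_s$ has no imaginary spectrum. The semigroup is therefore strongly stable on $X_s$ by the Arendt--Batty--Lyubich--Vu theorem \cite[Thm.~5.5.5]{ABHN}.

We now introduce our main tool. Extend $(q_0,q_1,q_2,q_3)=(1,1/EI,1,\rho)$ to a $4$-periodic sequence, and define $y_j=y_j(x,\lambda)$ for $j\ge0$ by
\begin{equation}\label{chain}
y_j'=q_jy_{j+1},\qquad y_{j+4}=\lambda y_j,\qquad (y_0,y_1,y_2,y_3)|_{x=0}=(0,0,0,1).
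\end{equation}
Thus $y_0$ solves \eqref{ode}, and $y_1,y_2,y_3$ are its slope, bending moment and shear force. We put
\[
Y_j(\lambda)=y_j(L,\lambda),\qquad W_{ij}=Y_i\,\partial_\lambda Y_j-Y_j\,\partial_\lambda Y_i .
\]
The next theorem says that on the positive half-line the functions $Y_j$ behave like successive powers of one variable.

\begin{theorem}\label{thm:signs}
For every tower the following hold.
\begin{enumerate}
\item[(a)] Each $Y_j$ is entire and positive on $(0,\infty)$, and $Y_j/Y_{j+1}\to0$ as $\lambda\to\infty$.
\item[(b)] If $(b_0,\dots,b_K)$ is a nonzero real vector, then the number of zeros of $\sum_jb_jY_j$ in $(0,\infty)$, counted with multiplicity, is at most the number of sign changes of $(b_0,\dots,b_K)$.
\item[(c)] On $(0,\infty)$ we have $W_{ij}>0$ for $i<j$, and $W_{25}>W_{34}$.
\end{enumerate}
\end{theorem}

The proof uses two classical facts, which we include for completeness.

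\begin{lemma}\label{lem:classical}
\textup{(i)} Let $\mathbf Q$ be an integrable matrix function with nonnegative entries on the first superdiagonal and zeros elsewhere. If $\mathbf I'=\mathbf Q\mathbf I$ and $\mathbf I(0)=I$, then for every real row vector $b$ the vector $b\,\mathbf I(L)$ has no more sign changes than $b$.

\textup{(ii)} If the Taylor coefficients of a real entire function $\Phi\not\equiv0$ have $r<\infty$ sign changes, then $\Phi$ has at most $r$ positive zeros, counted with multiplicity.
\end{lemma}

\begin{proof}
(i) The transition matrix over an interval $\mathcal J$ is $I+\int_{\mathcal J}\mathbf Q+O\bigl((\int_{\mathcal J}\|\mathbf Q\|)^2\bigr)$. Refining a partition of $[0,L]$, we see that $\mathbf I(L)$ is a limit of products of matrices $I+\int_{\mathcal J}\mathbf Q$. Multiplication by one such factor keeps $b_0$ and replaces each other $b_l$ by $b_l+t_lb_{l-1}$ with $t_l\ge0$. Inserting this number between $b_{l-1}$ and $b_l$ creates no sign change, and neither does deleting the old entries. The number of sign changes also cannot increase in the limit.

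(ii) The case $r=0$ is clear. If $r>0$, choose a non-integer $\sigma$ between the indices of two consecutive nonzero coefficients of opposite sign. The coefficients of $\lambda\Phi'-\sigma\Phi=\lambda^{\sigma+1}(\lambda^{-\sigma}\Phi)'$ have $r-1$ sign changes. The claim follows by induction and Rolle's theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:signs}]
Let $I_{jl}=0$ for $j>l$, $I_{ll}=1$, and $I_{jl}(x)=\int_0^xq_jI_{j+1,l}$ for $j<l$. For $j\le l$ and $x>0$ we have $0<I_{jl}(x)\le\|\max_iq_i\|_{L^1}^{l-j}/(l-j)!$. Substitution in \eqref{chain} shows that
\begin{equation}\label{series}
y_j(x,\lambda)=\sum_{k\ge0}I_{j,4k+3}(x)\lambda^k .
\end{equation}
Hence $y_j$ is entire in $\lambda$, and for $\lambda>0$ it is nondecreasing in $x$ and positive on $(0,L]$. Fix $x<L$. Integrating \eqref{chain} four times from $x$ gives $Y_j\ge\varkappa_j(x)\lambda y_j(x,\lambda)$ with $\varkappa_j(x)>0$ independent of $\lambda$. Thus $y_j(x,\lambda)/Y_j\to0$ as $\lambda\to\infty$. By dominated convergence,
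\[
(1-o(1))Y_j=Y_j-y_j(0,\lambda)=\int_0^Lq_jy_{j+1}\,dx=o(Y_{j+1}),
\]
which proves (a).

By (a), the function $\Phi=\sum_jb_jY_j$ is asymptotic to its last nonzero term, so $\Phi\not\equiv0$. By \eqref{series}, its Taylor coefficients form a subsequence of $(\sum_jb_jI_{jl}(L))_{l\ge0}$. Every finite section $(I_{jl})_{j,l\le K'}$ solves a system of the type in Lemma~\ref{lem:classical}(i). Therefore these coefficients have no more sign changes than $b$, and (b) follows from Lemma~\ref{lem:classical}(ii).

Let $i<j$, $\lambda_0>0$ and $t=Y_j(\lambda_0)/Y_i(\lambda_0)$. By (b), $\lambda_0$ is the only positive zero of $Y_j-tY_i$, and it is simple. This function is positive for large $\lambda$, so its derivative at $\lambda_0$ is positive. Hence $W_{ij}(\lambda_0)>0$.

Finally, the functions $w_{ij}=y_i\partial_\lambda y_j-y_j\partial_\lambda y_i$ satisfy $w_{ij}'=q_iw_{i+1,j}+q_jw_{i,j+1}$ and $w_{26}=y_2^2$. Thus $w_{25}'=w_{35}+y_2^2/EI$ and $w_{34}'=w_{35}$. Both $w_{25}$ and $w_{34}$ vanish at $x=0$, so $W_{25}-W_{34}=\int_0^Ly_2^2/EI\,dx>0$.
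\end{proof}

The functions $Y_j$ enter the stability problem through a relation between the translation and the rotation of the nacelle. Define
\[
P=Y_3+mY_4+mcY_5,\qquad Q=Y_2-mcY_4-(J+mc^2)Y_5 .
\]
Whenever a frequency $s$ is given, $Y_j$, $P$ and $Q$ are evaluated at $\lambda=s^2$. By Theorem~\ref{thm:signs}(a),
\begin{equation}\label{sizes}
Y_2+|P|+|Q|+|s|(Y_0+Y_1)\lesssim Y_5,\qquad |s|\ge1 .
\end{equation}

\begin{lemma}\label{lem:green}
Let $s\in\R\setminus\{0\}$, $z\in D(A_1)$ and $u\in\C^2$. Put $\xi=C_1z$ and $f=(is-A_1)z-C_1^*u$. Then
\[
\ell=Q\xi_2-P\xi_1-is(Y_0u_1+Y_1u_2)
\]
vanishes if $f=0$, and $|\ell|\lesssim Y_5\|f\|$ for $|s|\ge1$. In particular, every mode $\varphi$ with eigenvalue $\lambda$ satisfies
\begin{equation}\label{pivot}
P(\lambda)\varphi(L)=Q(\lambda)\varphi'(L).
\end{equation}
\end{lemma}

\begin{proof}
Integration by parts gives
\begin{equation}\label{parts}
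\langle v,y_0\rangle_V=Y_2v'(L)-Y_3v(L)+\lambda\int_0^L\rho vy_0\,dx,\qquad v\in V.
\end{equation}
Write $z=(w,v)$ and $f=(f_1,f_2)$. Then $\xi=\gamma v$, $isw=v+f_1$ and
\[
is\langle v,y_0\rangle_H+\langle w,y_0\rangle_V=\langle f_2,y_0\rangle_H+Y_0u_1+Y_1u_2 .
\]
We multiply this equation by $is$. By \eqref{parts} we have $\langle v,y_0\rangle_V-\lambda\langle v,y_0\rangle_H=Q\xi_2-P\xi_1$, and we obtain
\[
\ell=is\langle f_2,y_0\rangle_H-\langle f_1,y_0\rangle_V .
\]
Since the $y_j$ are nonnegative and nondecreasing, $\|y_0\|_H\lesssim Y_0+Y_1$ and $\|y_0\|_V\lesssim Y_2$. The estimate now follows from \eqref{sizes}. For \eqref{pivot}, take $z=(\varphi,is\varphi)$ and $u=0$.
\end{proof}

We compare all devices with the combined force and torque feedback $u=-\xi$, whose generator is $\Aft=A_1-C_1^*C_1$. This operator has no imaginary spectrum, by \eqref{diss} and because $\gamma\varphi\ne0$ for every mode. We write
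\[
r(s)=1+\|R(is,A)\|,\qquad \rft(s)=1+\|R(is,\Aft)\|.
\]
The following lemma is a two-sided variant of the argument behind \cite[Thm.~2.4]{FP}.

\begin{lemma}\label{lem:compare}
Let $s\in\R$ and $\kappa\ge1$. Assume that every $\mathbf z=(z,p)\in D(A)$ satisfies, with $\xi=C_1z$,
\begin{equation}\label{hyp}
|p|+|\xi|\le\kappa\bigl(|G(p,\xi)|+\|(is-A)\mathbf z\|\bigr).
\end{equation}
Then $is\notin\sigma(A)$ and $\kappa^{-2}\rft(s)\lesssim r(s)\lesssim\kappa^2\rft(s)$, with constants independent of $s$ and $\kappa$.
\end{lemma}

\begin{proof}
Let $F=(is-A)\mathbf z$ have first component $f$, and let $u=-C_2p-D_2\xi$. Then
\begin{equation}\label{rep}
z=R(is,\Aft)f+R(is,\Aft)C_1^*(u+\xi).
\end{equation}
If $F=0$, then \eqref{diss}, \eqref{hyp} and \eqref{rep} give $\mathbf z=0$. Thus $is\notin\sigma(A)$.

In general \eqref{diss} gives $|G(p,\xi)|^2=\re\langle F,\mathbf z\rangle\le r\|F\|^2$, so $|p|+|\xi|\le2\kappa r^{1/2}\|F\|$. The same dissipation identity for $\Aft^*$ gives $\|C_1R(is,\Aft)^*\|^2\le\rft$; compare \cite[Lem.~2.5]{FP}. Hence \eqref{rep} implies
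\[
|r-\rft|\le\|R(is,A)-R(is,\Aft)\oplus0\|\lesssim\kappa\,(r\,\rft)^{1/2}.
\]
The number $t=(r/\rft)^{1/2}$ therefore satisfies $|t-t^{-1}|\lesssim\kappa$, which is the claim.
\end{proof}

We end the section with the theorem that converts resolvent bounds into decay rates.

\begin{theorem}[{\cite[Thm.~2.4]{BT}}]\label{thm:BT}
Let $A$ generate a bounded semigroup $\mathbb T$ on a Hilbert space, let $\sigma(A)\cap i\R=\emptyset$, and let $\theta>0$. Then $\|R(is,A)\|=O(|s|^{2/\theta})$ as $|s|\to\infty$ if and only if $\|\mathbb T(t)\mathbf z\|^2=o(t^{-\theta})$ as $t\to\infty$ for all $\mathbf z\in D(A)$.
\end{theorem}

We apply this theorem on $X_s$. When $X_u$ is finite-dimensional, its contribution to the resolvent tends to zero as $|s|\to\infty$.

\section{Undamped modes in the fore-aft plane}\label{sec:foreaft}

In this section the device is either the force feedback \eqref{force} or the TMD \eqref{tmd}. The former has order $0$ and $|G\xi|^2=a|e_h^T\xi|^2$. The latter has order $2$, norm $|p|^2=k_1|p_1|^2+m_1|p_2|^2$, and $|G(p,\xi)|^2=d_1|p_2-e_h^T\xi|^2$. We call a mode $\varphi$ \emph{hidden} if $\varphi(L)+h\varphi'(L)=0$.

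Put $\alpha=m(h-c)$ and $\beta=J-c\alpha$. Then $M(-h,1)^T=(-\alpha,\beta)^T$ and
\begin{equation}\label{ab}
\beta+h\alpha=J+m(h-c)^2>0.
\end{equation}
If $c\ne0$, then $\beta=mc(h_*-h)$. The central object of this section is the function
\begin{equation}\label{Delta}
\Delta=Q+hP=Y_2+hY_3+\alpha Y_4-\beta Y_5 .
\end{equation}

\subsection{The number of undamped modes}

\begin{theorem}\label{thm:count}
Fix $m,J>0$ and $c,h\in\R$, and let $N_{\max}$ be given by \eqref{Nmax}. For every tower the model \eqref{model} with \eqref{force} or \eqref{tmd} satisfies $N\le N_{\max}$, and it is strongly stable if and only if $N=0$. There is a tower with constant coefficients, of suitable height and density, for which $N=N_{\max}$.
\end{theorem}

The upper bound is contained in the following lemma.

\begin{lemma}\label{lem:hidden}
\textup{(a)} We have $\ker A=\{0\}$. For $s>0$ the space $\ker(is-A)$ is nontrivial if and only if there is a hidden mode with eigenvalue $s^2$. In that case it is one-dimensional and $\Delta(s^2)=0$.

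\textup{(b)} The function $\Delta$ has at most $N_{\max}$ positive zeros.
\end{lemma}

\begin{proof}
(a) Let $A(z,p)=is(z,p)$ with $s\in\R$. Then $G(p,\xi)=0$ by \eqref{diss}. For \eqref{force} this gives $e_h^T\xi=0$ and $u=0$. For \eqref{tmd} it gives $p_2=e_h^T\xi$, $isp_1=0$ and $ism_1p_2=-k_1p_1$. Hence $p_1=0$ and $u=0$, and also $p_2=0$ if $s\ne0$. In both cases $A_1z=isz$.

If $s=0$, then $z=0$ and $p=0$. If $s\ne0$, then $p=0$ and $z=(\varphi,is\varphi)$, where $\varphi$ is zero or a hidden mode. Conversely, every hidden mode gives such an eigenvector. For a hidden mode, $\gamma\varphi$ is a nonzero multiple of $(-h,1)^T$. Thus the eigenspace is one-dimensional, and \eqref{pivot} gives $\Delta(s^2)=0$.

(b) We apply Theorem~\ref{thm:signs}(b) to the coefficients $(1,h,\alpha,-\beta)$ in \eqref{Delta}. If $N_{\max}=0$, they are all nonnegative. If $N_{\max}=2$, then $h,\alpha,\beta<0$ and there are two sign changes. If $N_{\max}=1$, then either $\beta>0$, or $\beta=0$ and $h,\alpha<0$. There is then exactly one sign change, unless $h<0<\alpha$.

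In this last case the rule of signs allows three zeros, and we use Theorem~\ref{thm:signs}(c) instead. By \eqref{ab} we have $\beta>|h|\alpha$, and therefore
\[
\frac{d}{d\lambda}\,\frac{|h|Y_3+\beta Y_5}{Y_2+\alpha Y_4}
=\frac{|h|W_{23}+(\beta W_{25}-|h|\alpha W_{34})+\alpha\beta W_{45}}{(Y_2+\alpha Y_4)^2}>0 .
\]
The zeros of $\Delta$ are the points where this increasing quotient equals $1$, so there is at most one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
By Lemma~\ref{lem:hidden}, it only remains to construct towers with $N_{\max}$ hidden modes when $N_{\max}\ge1$. Let $EI=1$, let $\rho$ be constant, and write $\lambda=\mu^4/\rho$ with $\mu>0$. By \eqref{bc}, a hidden mode is a multiple of a solution of \eqref{ode} with
\[
(\varphi,\varphi',\varphi'',\varphi''')(L)=(-h,1,\lambda\beta,\lambda\alpha).
\]
Solving the differential equation with these data, we find that $\psi(\tau)=\mu\varphi(L-\tau/\mu)$ equals $-\frac14\chi e^{\tau}+\tilde\chi e^{-\tau}+T(\tau)$. Here $\tilde\chi$ is analytic in $(\mu,\rho)$ and
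\begin{gather*}
\chi(\mu,\rho)=1+h\mu+(\alpha\mu^2-\beta\mu^3)/\rho,\\
2T(\tau)=-\mu(h+\beta\mu^2/\rho)\cos\tau-(1-\alpha\mu^2/\rho)\sin\tau .
\end{gather*}
By \eqref{ab}, $T$ is never the zero function. The conditions at the base are $\psi(\mu L)=\psi'(\mu L)=0$. Write $\mu L=2\pi l+\sigma$ with $l\in\mathbb N$, and put $\varepsilon=e^{-2\pi l}$. The conditions become
\begin{equation}\label{ift}
\chi=2\varepsilon e^{-\sigma}(T+T')(\sigma),\qquad (T-T')(\sigma)=-2\varepsilon e^{-\sigma}\tilde\chi .
\end{equation}

Suppose that $\chi(\cdot,1)$ has a simple positive zero, and let $\mu_0(\rho)$ be its continuation to $\rho$ near $1$. For $(\rho,\varepsilon)=(1,0)$, the system \eqref{ift} is solved by $\mu_0(1)$ and a zero $\sigma$ of the nonzero sinusoid $T-T'$. At this point its Jacobian with respect to $(\mu,\sigma)$ is triangular and invertible. The implicit function theorem gives smooth solutions $\mu(\rho,\varepsilon)$, $\sigma(\rho,\varepsilon)$ for small $\varepsilon$ and for $\rho$ in a compact interval $\mathcal I$ centred at $1$. Hence, for all large $l$, the tower of density $\rho\in\mathcal I$ and height
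\begin{equation}\label{heights}
L_l(\rho)=\frac{2\pi l+\sigma(\rho,e^{-2\pi l})}{\mu(\rho,e^{-2\pi l})}=\frac{2\pi l}{\mu_0(\rho)}+O(1)
\end{equation}
has a hidden mode with $\mu=\mu_0(\rho)+O(e^{-2\pi l})$. The function $L_l$ is continuous, and the error terms are uniform on $\mathcal I$.

Let $N_{\max}=1$. Then $\chi(0,1)=1$ and $\chi(\mu,1)\to-\infty$ as $\mu\to\infty$, so a positive zero exists. It is simple by Descartes' rule, unless $h<0<\alpha$. In that case it is simple because $\chi>0$ on $[0,\alpha/\beta]$ and $\partial_\mu\chi<0$ on $[\alpha/\beta,\infty)$. Thus \eqref{heights} gives a tower with $N=1$.

Let $N_{\max}=2$, so that $h,\alpha,\beta<0$. Then $\chi$ is positive for small and large $\mu$, whereas $\chi(1/|h|,\rho)=-(\beta+h\alpha)/(\rho|h|^3)<0$. So for every $\rho>0$ there are exactly two positive zeros $\mu_-(\rho)<1/|h|<\mu_+(\rho)$. They are simple, hence analytic in $\rho$, and $\mu_+(\rho)\to\infty$ as $\rho\to\infty$. Consequently $\mu_+/\mu_-$ is not constant on any interval.

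Construct the heights $L_l^\pm$ for these two zeros on a common interval $\mathcal I$. Choose $l_\pm\in\mathbb N$ such that $l_+/\mu_+-l_-/\mu_-$ takes both signs on $\mathcal I$. By \eqref{heights}, so does $L^+_{jl_+}-L^-_{jl_-}$ when $j\in\mathbb N$ is large. At a zero of this difference we obtain one tower with two hidden modes of different frequencies.
\end{proof}

\subsection{Exceptional heights and moments of inertia}

We next fix the tower and describe the parameters for which a hidden mode exists. Let $\varphi_k$ be real orthonormal modes with eigenvalues $\lambda_1\le\lambda_2\le\cdots$. For $c=0$ we set $h_*=\infty$.

\begin{corollary}\label{cor:pivot}
Let $c\ge0$. For every tower the eigenvalues $\lambda_k$ are simple, $\varphi_k'(L)\ne0$, and the heights $h_k=-\varphi_k(L)/\varphi_k'(L)$ satisfy
\[
h_1<h_2<\cdots,\qquad h_k\to h_* .
\]
The damper \eqref{force} or \eqref{tmd} is strongly stabilising if and only if $h\notin\{h_1,h_2,\dots\}$.
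\end{corollary}

\begin{proof}
Since $c\ge0$, we have $P>0$ on $(0,\infty)$. By \eqref{pivot}, every mode has $\varphi'(L)\ne0$. Hence the eigenvalues are simple, and $h_k=\Theta(\lambda_k)$ with $\Theta=-Q/P$. The equation $\Theta(\lambda)=h$ is equivalent to $\Delta(\lambda)=0$. Lemma~\ref{lem:hidden}(b), applied for every $h$, shows that the continuous function $\Theta$ is injective on $(0,\infty)$ and that $\Theta<h_*$. By Theorem~\ref{thm:signs}(a), $\Theta(\lambda)\to h_*$ as $\lambda\to\infty$. Thus $\Theta$ is strictly increasing. The last claim follows from Lemma~\ref{lem:hidden}(a).
\end{proof}

We call $\lambda>0$ an \emph{antiresonance} of the tower if \eqref{ode} has a nonzero solution with $\varphi(L)=(EI\varphi'')'(L)=0$.

\begin{theorem}\label{thm:J}
Let $c=h=0$ and consider \eqref{model} with \eqref{force} or \eqref{tmd}.
\begin{enumerate}
\item[(a)] The antiresonances of any tower form a sequence $\nu_1<\nu_2<\cdots$ tending to infinity. The numbers $J_k=Y_2(\nu_k)/Y_5(\nu_k)$ depend only on the tower and decrease strictly to zero. If $J=J_k$, there is exactly one undamped mode, of frequency $\sqrt{\nu_k}$. For all other $J>0$ the system is strongly stable.
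\item[(b)] Fix $L$ and $\rho$. If \eqref{threshold} holds, the system is strongly stable for every $EI$. If \eqref{threshold} fails, there is a strictly positive $EI\in C[0,L]$ for which it is not strongly stable. If $\rho\in C^\infty[0,L]$, this $EI$ can be chosen in $C^\infty[0,L]$.
\end{enumerate}
\end{theorem}

\begin{rmk}
For $L=1$ and constant coefficients we have $y_0=(\sinh\mu x-\sin\mu x)/(2EI\mu^3)$ with $\mu^4=\lambda\rho/EI$, and the antiresonances correspond to $\mu=k\pi$. Part (a) then reduces to \eqref{uniform}.
\end{rmk}

\begin{proof}[Proof of Theorem~\ref{thm:J}]
(a) The antiresonances are the positive zeros of an entire $2\times2$ determinant. This determinant does not vanish at $\lambda=0$, because $EI\varphi''$ is then constant and $\varphi(L)=0$ forces $\varphi=0$. Hence the antiresonances have no finite accumulation point.

To see that there are infinitely many, let $\lambda\in(\lambda_k,\lambda_{k+1})$ and $\varphi=(S-\lambda)^{-1}(0,(0,1/J)^T)$. This is a nonzero solution of \eqref{ode} with $-(EI\varphi'')'(L)=\lambda m\varphi(L)$, and
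\[
\varphi(L)=\sum_j\frac{\varphi_j(L)\varphi_j'(L)}{\lambda_j-\lambda}=\sum_j\frac{h_j\varphi_j'(L)^2}{\lambda-\lambda_j}.
\]
For large $k$ we have $h_k,h_{k+1}>0$ by Corollary~\ref{cor:pivot}. The sum then has a zero in $(\lambda_k,\lambda_{k+1})$, and this zero is an antiresonance.

Now let $\varphi$ be a real solution belonging to $\nu_k$. Comparing \eqref{parts} with the same formula with the roles of $\varphi$ and $y_0$ exchanged, we get $Y_1(\nu_k)(EI\varphi'')(L)=Y_2(\nu_k)\varphi'(L)$. In particular $\varphi'(L)\ne0$, and $\varphi$ satisfies \eqref{bc} if and only if $J=J_k$. Conversely, by \eqref{bc} the eigenvalue of any hidden mode is an antiresonance. By Theorem~\ref{thm:signs}, $Y_2/Y_5$ decreases strictly to zero. Part (a) now follows from Lemma~\ref{lem:hidden}(a).

(b) Let $J^*(x)=\int_x^L(t-x)(L-t)\rho(t)\,dt$. This function is continuous and strictly decreasing, and \eqref{threshold} reads $J\ge J^*(0)$. Suppose that $\varphi$ is a real hidden mode, normalised by $\varphi'(L)=-1$. By \eqref{moment},
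\begin{equation}\label{hiddenmoment}
(EI\varphi'')(x)=\lambda\Bigl(\int_x^L(t-x)\rho(t)\varphi(t)\,dt-J\Bigr).
\end{equation}
This function is negative at $L$. It is not negative on all of $(0,L]$, because $\varphi(0)=\varphi'(0)=\varphi(L)=0$. Let $x_0\in(0,L)$ be its largest zero. On $[x_0,L]$ the function $\varphi$ is concave, so $\varphi(t)\le L-t$ there. Evaluating \eqref{hiddenmoment} at $x_0$ gives $J\le J^*(x_0)<J^*(0)$. This proves the first claim.

Conversely, let $J<J^*(0)$ and choose $x_0\in(0,L)$ with $J<J^*(x_0)$. We construct the mode first and the stiffness afterwards. Let $\mathcal F$ be the convex set of all $\varphi$ with
\[
\varphi(0)=\varphi'(0)=\varphi(L)=0,\qquad\varphi'(L)=-1,\qquad\varphi''(x)=(x_0-x)g(x),
\]
where $g\in C^\infty[0,L]$ is strictly positive. Each $\varphi\in\mathcal F$ is strictly convex on $[0,x_0]$ and concave on $[x_0,L]$, and hence positive on $(0,L)$.

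For $0<x_1<x_0<x_2<L$, let $\omega$ be the continuous function that is zero on $[0,x_1]$, affine on $[x_1,x_2]$, and equal to $L-x$ on $[x_2,L]$. Then $\omega$ is a uniform limit of elements of $\mathcal F$. Indeed, $\omega''=(x_0-x)(t_1\delta_{x_1}+t_2\delta_{x_2})$ with $t_1,t_2>0$, and the two conditions at $L$ form an invertible linear system for $(t_1,t_2)$. If the point masses are replaced by narrow Gaussians, this system remains invertible, and its solution tends to $(t_1,t_2)$ as their width tends to zero.

Consider the linear functional $\Lambda(\varphi)=\int_{x_0}^L(t-x_0)\rho\varphi\,dt$. We have $\Lambda(\omega)\to0$ as $x_2\to L$ and $\Lambda(\omega)\to J^*(x_0)$ as $x_2\to x_0$. Since $\mathcal F$ is convex, some $\varphi\in\mathcal F$ has $\Lambda(\varphi)=J$. The $C^1$ function $\mathcal M(x)=\int_x^L(t-x)\rho\varphi\,dt-J$ vanishes at $x_0$, and $\mathcal M'<0$ on $[0,L)$. Therefore
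\[
EI(x):=\frac{\mathcal M(x)}{\varphi''(x)}=-\frac1{g(x)}\int_0^1\mathcal M'\bigl(x_0+t(x-x_0)\bigr)\,dt
\]
is continuous and strictly positive on $[0,L]$, and it is smooth if $\rho$ is. For this tower \eqref{hiddenmoment} holds with $\lambda=1$, so $\varphi$ is a hidden mode.
\end{proof}

\subsection{Energy decay}

We now show that, apart from the hidden modes, a single damper performs as well as combined force and torque feedback.

\begin{theorem}\label{thm:rate}
Assume that $c=0$ or $h\ne h_*$. For every tower the model \eqref{model} with \eqref{force} or \eqref{tmd} satisfies
\[
1+\|R(is,A)\|\asymp1+\|R(is,\Aft)\|
\]
for all sufficiently large $|s|$. Consequently, for each $\theta>0$, all classical solutions starting in $X_s$ have energy $o(t^{-\theta})$ if and only if all classical solutions under the feedback $u=-\xi$ have energy $o(t^{-\theta})$.
\end{theorem}

\begin{proof}
Let $\mathbf z=(z,p)\in D(A)$, $F=(is-A)\mathbf z$ and $\eta=|G(p,\xi)|+\|F\|$. We claim that
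\begin{equation}\label{devicebound}
|p|+|u|+|e_h^T\xi|\lesssim\eta,\qquad|s|\ge1 .
\end{equation}
For \eqref{force} this is immediate. For \eqref{tmd} we have $|p_2-e_h^T\xi|\lesssim\eta$, together with
\[
isp_1=p_2-e_h^T\xi+O(\|F\|),\qquad ism_1p_2=-\phi+O(\|F\|).
\]
These relations bound $p_1$, $\phi$, $p_2$ and $e_h^T\xi$ in turn.

The assumption on $h$ means that $\beta\ne0$. Hence $|\Delta|\gtrsim Y_5$ for large $|s|$ by Theorem~\ref{thm:signs}(a). Since $Q\xi_2-P\xi_1=\Delta\xi_2-Pe_h^T\xi$, Lemma~\ref{lem:green}, \eqref{sizes} and \eqref{devicebound} give $|\xi_2|\lesssim\eta$, and then also $|\xi_1|\lesssim\eta$. Thus \eqref{hyp} holds for large $|s|$ with $\kappa$ independent of $s$. The claims follow from Lemma~\ref{lem:compare} and Theorem~\ref{thm:BT}.
\end{proof}

\begin{corollary}\label{cor:smooth}
Let $L=1$, $c=0$ and $h\in\R$, and let $\rho,EI\in C^4[0,1]$ be strictly positive. Under \eqref{force} or \eqref{tmd}, every classical solution is the sum of a solution with energy $o(t^{-1})$ and an undamped oscillation of a single frequency. The oscillation is absent if $h\notin\{h_1,h_2,\dots\}$. For $h=0$ this condition means that $J\notin\{J_1,J_2,\dots\}$.
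\end{corollary}

\begin{proof}
For these towers \cite[Thm.~3.1]{FP} gives the energy decay $o(t^{-1})$ under the feedback $u=-\xi$, provided that there are $\varepsilon>0$ and $\zeta\in C^2[0,1]$ with $\zeta(0)=0$ such that
\[
2(1-\varepsilon)\rho-(\rho\zeta)'<0,\qquad EI(1-\varepsilon-2\zeta')+\tfrac12(EI\zeta)'<0\qquad\text{on }[0,1].
\]
Take $\varepsilon=1/2$ and $\zeta(x)=e^{Kx}-1$. After division by $\zeta'$, the two expressions converge uniformly to $-\rho$ and $-\frac32EI$ as $K\to\infty$. So the condition holds for large $K$. The claims now follow from Theorems~\ref{thm:count}, \ref{thm:J} and~\ref{thm:rate} and Corollary~\ref{cor:pivot}.
\end{proof}

We do not claim that the exponent in Corollary~\ref{cor:smooth} is optimal. By Theorem~\ref{thm:rate}, any better exponent for the combined feedback carries over to both dampers.

\section{Undamped modes for general passive devices}\label{sec:general}

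A nacelle may contain several dampers or a transmission, and these may couple its translation to its rotation. The estimate in \cite[Thm.~2.4]{FP} requires a positive lower bound for the real part of the device's transfer function. In the following theorem the $2\times2$ matrix $\re\mathbb H(is)$ may be singular at every frequency, and its kernel may vary with $s$.

\begin{theorem}\label{thm:general}
For every tower, every nacelle and every lossy device of order $n$ we have $N\le2n+3$, and
\begin{equation}\label{generalbound}
|s|^{-2n-4}\,\rft(s)\lesssim r(s)\lesssim|s|^{2n+4}\,\rft(s)
\end{equation}
for all sufficiently large $|s|$. Consequently, for a given tower and nacelle, the following property holds either for all lossy devices or for none: there is $\theta>0$, depending on the device, such that all classical solutions starting in $X_s$ have energy $o(t^{-\theta})$.
\end{theorem}

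\begin{proof}
If $p=R(is,A_2)B_2\xi$, then $|G(p,\xi)|^2=\re\langle\mathbb H(is)\xi,\xi\rangle$. Since the device is lossy, some row $(G_1,G_2)$ of $G$ does not annihilate all such vectors $(p,\xi)$. The $(n+1)\times(n+2)$ matrix
\[
\Sigma_0(\zeta)=\begin{pmatrix}\zeta-A_2&-B_2\\ G_1&G_2\end{pmatrix}
\]
therefore has full rank for some $\zeta$. Let $(\hat p(\zeta),\hat\xi(\zeta))$ be the vector of its signed maximal minors, so that appending a last row $\ell$ to $\Sigma_0$ gives the determinant $\ell(\hat p,\hat\xi)$. The entries of this vector are real polynomials of degree at most $n$, not all zero. Since $(\zeta-A_2)\hat p=B_2\hat\xi$, we have $\hat\xi\not\equiv0$.

Let $\Sigma(s)$ be obtained by appending to $\Sigma_0(is)$ the row from Lemma~\ref{lem:green},
\[
\ell(p,\xi)=Q\xi_2-P\xi_1+is\,(Y_0,Y_1)(C_2p+D_2\xi).
\]
Then $\det\Sigma(s)=\sum_{j=0}^3\pi_j(is)Y_j(s^2)$ with the real polynomials
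\[
\pi_2=\hat\xi_2,\qquad\pi_3=-\hat\xi_1,\qquad(\pi_0,\pi_1)^T=\zeta^2M\hat\xi+\zeta(C_2\hat p+D_2\hat\xi).
\]
Separating even and odd powers, we write
\[
\det\Sigma(s)=\Phi_0(s^2)+is\,\Phi_1(s^2).
\]
The monomial $\zeta^{2k}$ in $\pi_j$ contributes $(-1)^kY_{4k+j}$ to $\Phi_0$, and $\zeta^{2k+1}$ contributes $(-1)^kY_{4k+j}$ to $\Phi_1$. Different pairs $(j,k)$ give different indices, so no terms cancel. The polynomials $\pi_2,\pi_3$ have degree at most $n$, while $\pi_0,\pi_1$ have degree at most $n+2$ and vanish at zero. Hence $\Phi_0$ is a real linear combination of $Y_2,\dots,Y_{2n+5}$, and $\Phi_1$ is a real linear combination of $Y_0,\dots,Y_{2n+3}$.

Since $\hat\xi\not\equiv0$, one of these combinations has a nonzero coefficient of index at least $2$. By Theorem~\ref{thm:signs}, that combination has at most $2n+3$ positive zeros, counted with multiplicity, and its modulus is $\gtrsim Y_2$ for large $\lambda$. Since $\Phi_0$ and $\Phi_1$ are real, $\det\Sigma$ has at most $2n+3$ zeros in $(0,\infty)$, counted with multiplicity, and
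\begin{equation}\label{detbound}
|\det\Sigma(s)|\gtrsim Y_2\gtrsim Y_1=s^{-2}Y_5\qquad\text{for large }|s| .
\end{equation}

Let $s>0$ and $(z,p)\in\ker(is-A)$. The device equation, \eqref{diss} and Lemma~\ref{lem:green} give $\Sigma(s)(p,\xi)=0$. By \eqref{rep}, the vector $(p,\xi)$ determines $z$. Thus $\dim\ker(is-A)\le\dim\ker\Sigma(s)$, and the latter is at most the order of vanishing of $\det\Sigma$ at $s$. This proves that $N\le2n+3$.

To prove \eqref{generalbound}, let $\tilde\Sigma(s)$ be $\Sigma(s)$ with its last row divided by $Y_5$. Its last two rows are bounded for $|s|\ge1$ by \eqref{sizes}, so all its cofactors are $O(|s|^n)$. By \eqref{detbound}, $\|\tilde\Sigma(s)^{-1}\|\lesssim|s|^{n+2}$ for large $|s|$. For $\mathbf z=(z,p)\in D(A)$, the device equation and Lemma~\ref{lem:green} give
\[
|\tilde\Sigma(s)(p,\xi)|\lesssim|G(p,\xi)|+\|(is-A)\mathbf z\| .
\]
Hence \eqref{hyp} holds with $\kappa\lesssim|s|^{n+2}$, and Lemma~\ref{lem:compare} yields \eqref{generalbound}.

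Finally, $X_u$ is finite-dimensional, because $N<\infty$ and $A$ has compact resolvent. By Theorem~\ref{thm:BT} and \eqref{generalbound}, the decay property in the statement is equivalent to polynomial growth of $\rft$, which does not involve the device.
\end{proof}

Theorem~\ref{thm:general} applies, for example, to the hydrostatic transmission in the side-side plane from \cite[Sec.~4]{FP}, with zero external torques and arbitrary inertias. It is a device of order $3$, and it is lossy when one of its two friction coefficients is positive, since then $\re D_2\ne0$.

The bound on $N$ must grow at least linearly with $n$, because a device may contain $\lfloor n/2\rfloor$ uncoupled undamped oscillators. We do not know whether $2n+3$ is the best possible bound.

\end{document}
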